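# The Cost of Computing the Age of Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends version-stamped updates to $n$ nodes, which pass them on as Poisson processes. Yates showed that the average version age at a node solves $M$ linear equations, one for each node subset visited by a recursion, and he suggested that exponential complexity is unavoidable. This work gives lower bounds for exact evaluation of the age. Evaluation is #P-hard on acyclic networks with unit rates and at most $n^2$ paths from the source to the node. On these networks, an algorithm with running time $M^{1-\delta}n^{O(1)}$ would beat exhaustive search by an exponential factor for CNF satisfiability with unrestricted clause width. With integer rates up to $n^2$, time $2^{O(n^{1-\delta})}$ is impossible under the Stearns–Hunt Satisfiability Hypothesis. With symmetric rates, evaluation is NP-hard on planar 3-regular graphs, not necessarily connected. Finally, when the source is linked to every node, no linear system that is affine in the rates and valid for all of them can use fewer than $M$ equations.

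## I. Introduction

Gossip is a simple way to keep the nodes of a network informed about a changing source. Its timeliness can be measured by version age, the number of source updates by which a node lags. For memoryless gossip, Yates [1] found a recursion over node subsets that gives the average age in any network. It has become a standard tool of the subject [2].

The recursion can generate exponentially many equations. Symmetry reduces them to $n$ on the complete graph and on the ring. For general networks, Yates expressed the belief that the exponential cost cannot be avoided, and he attributed it to the many paths that lead from the source to a node [1, Sec. VI].

This work asks how much the recursion can be improved. We start from the line network, whose age is easy to evaluate [3], and let a set of relays feed the line. The key step is to show that the ages of such networks encode a sum over all truth assignments of a formula, with exactly one relay per variable. Any saving in the exponent of the recursion's cost then becomes the same saving for satisfiability.

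We also show that the easy solution of the ring does not extend from degree two to degree three unless P = NP.

## II. System Model and Summary of Results

A source node $0$ generates versions as a Poisson process of rate $\lambda_{00}$. The observers form the set $V=\{1,\dots,n\}$. Node $i$ sends its version to node $j$ as an independent Poisson process of rate $\lambda_{ij}$, and $j$ keeps the newer version. We assume that every observer can be reached from the source. Average ages are proportional to $\lambda_{00}$, so we set $\lambda_{00}=1$.

For nonempty $S\subseteq V$, let $v_S$ be the limiting expected age of the freshest node in $S$. For $i\notin S$, including $i=0$, let $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$. The total rate into $S$ is
$$d(S)=\lambda_0(S)+\sum_{i\in V\setminus S}\lambda_i(S).$$
Yates [1, Theorem 1] proved that
$$d(S)\,v_S=1+\sum_{i\in V\setminus S}\lambda_i(S)\,v_{S\cup\{i\}}.\tag{1}$$

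A *chain* is a sequence $\{1\}=S_1\subset\dots\subset S_k$ with $S_{j+1}=S_j\cup\{i_j\}$ and $\lambda_{i_j}(S_j)>0$. Let $M$ be the number of sets that occur in chains. This is the number of equations generated in finding $v_{\{1\}}$. Unrolling (1) gives
$$v_{\{1\}}=\sum_{\text{chains}}\frac{\prod_{j<k}\lambda_{i_j}(S_j)}{\prod_{j\le k}d(S_j)}.\tag{2}$$

If the rates are integers with sum $R$, induction in (1) shows that each $v_S$ is at most $n$ and is an integer multiple of $(R!)^{-n}$. The recursion therefore finds the exact age in time $M(n+R)^{O(1)}$. After scaling to integers, $R$ is polynomial in $n$ in all our hard instances. Their exact ages thus have polynomial length, and the hardness results also hold for evaluation to polynomially many bits. Hardness refers to polynomial-time Turing reductions.

A *tapped line* consists of line nodes $1,\dots,L$ and a set $\mathcal R$ of $N$ relays, so that $n=L+N$. Its only links are the following.

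- The source updates each relay at rate $1$.
- Line node $j$ is updated at a rate $\rho_j>0$ by node $j+1$, or by the source if $j=L$.
- Relay $r$ updates line node $j$ at a rate $\lambda_{rj}\ge0$.

This network is acyclic and has at most $1+NL\le n^2$ paths from the source to node $1$. It has *unit rates* if every nonzero rate is $1$. Our main result concerns these networks.

**Theorem 1.** *Consider exact evaluation of $v_{\{1\}}$ on tapped lines, and fix $0<\delta<1$.*

*(a) The problem is #P-hard, even with unit rates.*

*(b) If the unit-rate problem can be solved in time $M^{1-\delta}n^{O(1)}$, then satisfiability of CNF formulas with $N$ variables and $m$ clauses of unrestricted width can be decided in time $2^{(1-\delta)N}(N+m)^{O(1)}$.*

*(c) If the problem with integer rates at most $n^2$ can be solved in time $2^{O(n^{1-\delta})}$, then the Satisfiability Hypothesis is false.*

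The proof is given in Section V. The Satisfiability Hypothesis [4], [5] states that, for every $\epsilon>0$, CNF satisfiability on inputs of length $\ell$ cannot be decided in time $O(2^{\ell^{1-\epsilon}})$. We do not assume the Exponential Time Hypothesis or its strong form, since subexponential algorithms for every fixed clause width have recently been announced; see [6]. We know of no algorithm for unrestricted width that meets the bound in (b). Unless one exists, the exponent of $M$ in Yates's method is optimal.

The next result shows that irregular networks are not needed for hardness. As in [1], the *symmetric network* on a regular graph has the source send to each node at rate $1/n$, while each node divides rate $1$ equally among its neighbors. In degree two the graph is a union of rings, and the iteration in [1, Sec. IV-C] takes polynomial time.

**Theorem 2.** *For symmetric networks on simple planar 3-regular graphs, not necessarily connected, exact evaluation of $\frac1n\sum_i v_{\{i\}}$ is NP-hard. Hence so is exact evaluation of the age at a given node. Both statements hold for connected graphs if the total source rate, still divided equally, is part of the input.*

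For methods that solve a linear system, we obtain an exact bound that needs no complexity assumption.

**Theorem 3.** *Fix the links of a network in which the source is linked to every node, and regard their rates as independent variables. Let $B\mathbf x=\mathbf b$ be a square system whose coefficients are affine functions of the rates, with $\det B\not\equiv0$. If $x_1=v_{\{1\}}$ for all positive rates at which $\det B\ne0$, then the system has at least $M$ equations.*

The system (1) attains this bound on every such topology. Theorems 2 and 3 are proved in Section IV.

## III. Related Work

After [1], the recursion was applied to rings and clustered networks [7] and was used to bound the age on other regular topologies [8]. These analyses rely on symmetry or geometry to reduce the number of equations. A broader account appears in [2].

Maranzatto and Michelen [9] identified age with a passage time in first passage percolation with exponential edge lengths. Maranzatto and Ulukus [10] rederived (1) from this identity, and they report that their attempt to use it for lattice time constants was computationally intractable. Exponential shortest paths have an older literature. Kulkarni [11] introduced the Markov chain on cuts that we use in Section IV. Davis and Prieditis [12] solved the complete graph and noted that symmetry spares them exponentially many equations.

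The closest hardness results concern discrete randomness. They cover project networks with finitely many task durations [13], graphs with discrete random weights [14], and SIR infection probabilities [15]. These do not directly apply to gossip, in which no link fails and every delay is exponential. Aghazadeh [16] recently proved that expected cover time, which also obeys a subset recursion, is #P-hard. We have not found a published hardness result for version age or for expected distances with i.i.d. exponential lengths.

Several tools used below are standard. Interpolation and computation modulo primes appear in the reductions of Valiant [17], [18] and of Brightwell and Winkler [19]. Counting poles to bound the order of a system is familiar from linear realization theory. The NP-hardness of splitting a cubic graph into two induced trees is also known [20].

## IV. Lower Bounds from Poles

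Each equation in a recursion such as (1) contributes a denominator. In this section we show that certain of these denominators cannot cancel.

Give the edges of a connected graph $H$ independent exponential lengths of mean $1$. By memorylessness, the set of nodes within distance $t$ of a node $a$ grows as a Markov chain in which each boundary edge fires at rate $1$.

To study the distance $T$ from $a$ to another node $b$, it suffices to track the component $C$ of $b$ among the unreached nodes [11]. Write $\partial C$ for the number of edges leaving $C$; each leads to a reached node. When one of them fires, the process stops if its end in $C$ is $b$. Otherwise that end is deleted, and the new state $C'$ is the component of $b$ in what remains. The complement of $C$ is always connected, because every other unreached component adjoins the reached set.

Let $\Phi_C(z)$ be the Laplace transform of the time remaining in state $C$. Then
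$$(z+\partial C)\,\Phi_C(z)=\sum_{\text{edges leaving }C}\Phi_{C'}(z),\tag{3}$$
where $\Phi_{C'}=1$ for an edge that stops the process. The initial state gives $\Phi(z)=\mathrm E[e^{-zT}]$.

### A. Toy example

Let $H$ be the complete graph on $\{a,b,c,c'\}$ with the edge $ab$ removed. Then (3) gives
$$\Phi_{\{b\}}=\frac2{z+2},\qquad \Phi_{\{b,c\}}=\Phi_{\{b,c'\}}=\frac{1+2\Phi_{\{b\}}}{z+3},\qquad \Phi(z)=\frac{2(z+6)}{(z+2)^2(z+3)}.$$
The pole at $-3$ comes from the states $\{b,c\}$ and $\{b,c'\}$. Each splits the graph into two trees, and each contributes $3$ to the residue. The following lemma shows that such contributions always have the same sign.

### B. Proof of Theorem 2

**Lemma 1.** *Let $G$ be a simple 3-connected cubic graph with $2q$ nodes, let $ab$ be an edge, and let $H=G-ab$. Then $\Phi$ has a pole at $z_0=-(q+1)$ if and only if the nodes of $G$ split into two induced trees, one containing $a$ and the other $b$.*

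*Proof.* In $H$, the nodes $a$ and $b$ have degree two. A state $C$ is connected, so
$$\partial C\le 3|C|-1-2(|C|-1)=|C|+1,$$
with equality exactly when $C$ induces a tree. The same holds for its complement. Hence $\partial C\le q+1$, with equality exactly when both sides are trees, in which case $|C|=q$. Call a set $C$ *critical* if $b\in C$, $a\notin C$, and both sides are trees.

States shrink strictly, so a trajectory visits at most one critical set. Unrolling (3) therefore gives
$$\lim_{z\to z_0}(z-z_0)\Phi(z)=\sum_{C\text{ critical}}\alpha_C\beta_C.$$
Here $\beta_C$ is the residue of $\Phi_C$ at $z_0$. The number $\alpha_C$ is the sum, over trajectories leading to $C$, of the product of $1/(z_0+\partial C')$ over their earlier states $C'$. We show that both numbers are nonzero and have sign $(-1)^{q-1}$.

Let $A$ be the tree complementary to $C$. The complement of any state preceding $C$ is a subtree of $A$ that contains $a$. Conversely, every such subtree $A'$ has a connected complement. Indeed, each component of $A\setminus A'$ contains a leaf of $A$ other than $a$, and that leaf has two edges into $C$.

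It follows that trajectories to $C$ exist and that each deletes one node per step. When $k$ nodes lie outside the state, its boundary has $k+1$ edges. Thus $\alpha_C$ is a positive multiple of $\prod_{k=1}^{q-1}(k-q)^{-1}$.

For $\beta_C$, root the tree $C$ at $b$. Let $\sigma_i$ be the size of the subtree at $i$, and let $f_i(t)$ be the probability that the distance from $i$ to $A$ through that subtree exceeds $t$. Every node of $C$ has exactly two edges that do not lead to its parent. By independence, $f_i$ is a product of two factors. An edge into $A$ contributes $e^{-t}$, and an edge to a child $j$ contributes
$$e^{-t}+\int_0^t e^{-(t-s)}f_j(s)\,ds.\tag{4}$$

We claim that $f_i(t)$ equals $\kappa_ie^{-(\sigma_i+1)t}$ plus polynomial multiples of $e^{-t},\dots,e^{-\sigma_it}$. If this holds for a child $j$, then (4) has the same form, with $-\kappa_j/\sigma_j$ in place of $\kappa_j$. Multiplying the two factors proves the claim by induction and gives
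$$\kappa_b=\prod_{j\in C\setminus\{b\}}\Big(-\frac1{\sigma_j}\Big).$$
Since $\Phi_C(z)=1-z\int_0^\infty e^{-zt}f_b(t)\,dt$, we obtain $\beta_C=(q+1)\kappa_b$. Every product $\alpha_C\beta_C$ is therefore positive. ∎

Deciding whether a maximal planar graph is Hamiltonian is NP-complete [21]. If such a graph has $q+2\ge4$ vertices, its dual $G$ is a simple 3-connected planar cubic graph with $2q$ nodes. Its cycles correspond to the cuts of $G$ whose two sides are connected. A connected side with $k$ nodes has at most $k+2$ boundary edges, with equality only for a tree. Hence Hamiltonian cycles correspond to splits of $G$ into two induced trees.

By Lemma 1, it now suffices to compute $\Phi$ for each edge $ab$ of $G$ from average ages. We do this in three steps.

*Step 1: from ages to total distance.* Let $\Gamma$ be any connected planar cubic graph with $n$ nodes. Let $W(\Gamma)$ be the sum of the expected distances over ordered pairs of nodes. Write $v_S(x)$ for the ages on $\Gamma$ when each link has rate $1$ and the source updates each node at rate $x$. Put $\Delta(x)=\sum_i v_{\{i\}}(x)$.

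Form the symmetric network on the union of $\Gamma$ and $r$ disjoint copies of $K_4$. The nodes of $\Gamma$ then have total age $3\Delta(3/(n+4r))$, and the ages in the copies are easy to compute and subtract. If the source rate is an input, the same values are available from $\Gamma$ alone.

By (2),
$$\Delta(x)\prod_{k=1}^{n}\prod_{j=0}^{2n}(kx+j)$$
is a polynomial of degree less than $n(2n+1)$. Varying $r$ thus determines the rational function $\Delta$.

Now set $u_S=nv_S(x)-1/x$. Then $u_V=0$, and (1) becomes
$$(x|S|+\partial S)\,u_S=n-|S|+\sum_{i\in V\setminus S}\lambda_i(S)\,u_{S\cup\{i\}}.$$
Since $\partial S>0$ for $S\ne V$, each $u_S$ has a limit as $x\to0$. The limits satisfy the first-step equations for $\mathrm E\int_0^\infty(n-|S_t|)\,dt$, where $S_t$ is the growth process started from $S$. This integral is the sum of the distances from $S$ to all nodes. Hence
$$W(\Gamma)=\lim_{x\to0}\big(n\Delta(x)-n/x\big).$$

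*Step 2: from total distance to one distance.* For $\ell\ge1$, replace the edge $ab$ of $G$ by a path $a,a',\dots,b',b$ with $\ell$ edges between $a'$ and $b'$. Let $h_\ell$ be the expected distance from $a'$ to $b'$.

A *cap* is either $K_4$ or the triangular prism, with one edge subdivided, so it has $5$ or $7$ nodes. Join each new path node to the degree-two node of its own cap. The resulting graph is simple, connected, planar and cubic, and the caps do not affect $h_\ell$.

Use caps of sizes $\sigma,\sigma'\in\{5,7\}$ at $a',b'$ and of size $5$ elsewhere, and denote the total distance by $W_{\sigma\sigma'}$. Let $r_\sigma$ be the sum of the expected distances from a path node to the nodes of its size-$\sigma$ cap. This is a rational constant. Pairs with one node in each of the two variable caps contribute
$$2(\sigma\sigma'h_\ell+\sigma'r_\sigma+\sigma r_{\sigma'}).$$
Every other contribution depends on at most one of $\sigma$ and $\sigma'$. Therefore
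$$W_{77}-W_{75}-W_{57}+W_{55}=8(h_\ell+r_7-r_5),$$
which determines $h_\ell$.

*Step 3: from $h_\ell$ to $\Phi$.* Let $Y$ be the sum of $T$ and the lengths of $a'a$ and $bb'$. Then $h_\ell=\mathrm E\min(Y,Z_\ell)$, where $Z_\ell$ is an independent sum of $\ell$ unit exponentials. Define
$$\Psi(z)=\int_0^\infty e^{-zt}\,\mathrm P[Y>t]\,dt,$$
so that $\Phi(z)=(1+z)^2(1-z\Psi(z))$. With $h_0=0$,
$$h_{\ell+1}-h_\ell=\int_0^\infty \mathrm P[Y>t]\,\frac{t^\ell e^{-t}}{\ell!}\,dt=\frac{(-1)^\ell}{\ell!}\Psi^{(\ell)}(1).$$
We thus obtain the Taylor coefficients of $\Phi$ at $1$ to any polynomial order. By (3), $\Phi(z)\prod_{j=1}^{q+1}(z+j)^{2q}$ is a polynomial of degree at most $2q(q+1)$. These coefficients therefore determine $\Phi$, and we can test for the pole.

All three steps use polynomially many graphs of polynomial size and rational numbers of polynomial length. This proves Theorem 2. ∎

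Step 3 and Lemma 1 also show that exact evaluation of the expected distance between two nodes, with i.i.d. exponential edge lengths, is NP-hard on connected planar cubic graphs.

### C. Proof of Theorem 3

By Cramer's rule, $v_{\{1\}}\det B$ is a polynomial in the rates. This is an identity of rational functions, so we may use it at negative rates as well.

Fix a set $S$ that occurs in a chain, and give every link between observers rate $1$. Set $\lambda_{0i}=-n^2$ for $i\in S\setminus\{1\}$ and $\lambda_{0i}=n^2$ for $i\notin S$. Choose $\lambda_{01}$ so that $d(S)=0$. Any other set $S'$ containing node $1$ has $\lambda_0(S')\ge\lambda_0(S)+n^2$. The total rate between observers is less than $n^2$, so $d(S')>0$.

By (2), the rational function $d(S)v_{\{1\}}$ is continuous at this point. Its value there is positive, because chains containing $S$ contribute positive terms and all others contribute zero. On the other hand, $d(S)v_{\{1\}}\det B$ vanishes on the hyperplane $d(S)=0$. Hence $\det B$ vanishes on a relatively open part of that hyperplane, and so the linear form $d(S)$ divides $\det B$.

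No two of the $M$ forms $d(S)$ are proportional, since they involve different sets of source rates. Thus $\det B$ has degree at least $M$. Its degree is at most the number of equations, because the entries of $B$ are affine. ∎

## V. Tapped Lines for Counting Assignments

In this section we write the age of a tapped line in terms of matrix products, and we use this form to derive Theorem 1.

### A. Version age as a matrix product

Define the *profile* $A_j(r)=\sum_{i\le j}\lambda_{ri}$, and for $U\subseteq\mathcal R$ let $A_j(U)=\sum_{r\in U}A_j(r)$. A tapped line is specified by its sequence of *stages* $(\rho_j,A_j)$, where the profiles are pointwise nondecreasing. It has unit rates when every $\rho_j$ is $1$ and each profile, starting from $A_0=0$, increases by $0$ or $1$ at each relay.

Every set in a chain has the form $\{1,\dots,j\}\cup(\mathcal R\setminus U)$, so
$$M\le L\,2^N.\tag{5}$$
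Denote the age of this set by $\mathbf v_j(U)$. On vectors indexed by the subsets of $\mathcal R$, define
$$(Q_jf)(U)=\big(\rho_j+N-|U|+A_j(U)\big)f(U)-\sum_{r\in U}A_j(r)f(U\setminus\{r\}).$$
This matrix is triangular with respect to inclusion and has a positive diagonal.

Let $\mathbf 1$ be the all-ones vector, and let $\mathbf e_k$ be the indicator of the subsets of size $k$. Equation (1) reads $Q_j\mathbf v_j=\mathbf 1+\rho_j\mathbf v_{j+1}$, with $\mathbf v_{L+1}=0$. Since $v_{\{1\}}=\mathbf v_1(\mathcal R)$,
$$v_{\{1\}}=\sum_{j=1}^L\rho_1\cdots\rho_{j-1}\;\mathbf e_N^{\top}Q_1^{-1}\cdots Q_j^{-1}\mathbf 1.\tag{6}$$

We will treat $U$ as a truth assignment. The difficulty is that $U$ can change from one stage to the next. The following lemma isolates the terms in which it stays fixed.

**Lemma 2.** *Let $(\rho_j,A_j)$, $1\le j\le J$, be integer stages with $1\le A_1\le\dots\le A_J\le c$ for an integer $c$. For $1\le\mu\le N+1$ and $0\le\nu\le N+1$, form a tapped line by placing $\mu$ copies of the constant stage $(1,1)$ before them and $\nu$ copies of $(1,c)$ after them. From the ages of these networks, each sum*
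$$\tau_k=\sum_{|U|=k}\ \prod_{j=1}^J\frac1{\rho_j+N-k+A_j(U)},\qquad 0\le k\le N,$$
*can be computed in time polynomial in $N$, $J$ and the largest rate.*

*Proof.* Let $P$ and $P'$ be the matrices of the stages $(1,1)$ and $(1,c)$. Let $K=Q_1^{-1}\cdots Q_J^{-1}$ be the product for the given stages. Deleting the last stage of a tapped line removes only the last term of (6). Differences of ages therefore give
$$\mathbf e_N^{\top}P^{-\mu}K(P')^{-\nu}\mathbf 1,\qquad 1\le\mu,\nu\le N+1.\tag{7}$$

Let $\mathcal E$ be the span of $\mathbf e_0,\dots,\mathbf e_N$. With $\mathbf e_{-1}=0$, we have
$$P^{\top}\mathbf e_k=(N+1)\mathbf e_k-(N-k+1)\mathbf e_{k-1}.$$
Hence the vectors $(P^\top)^i\mathbf e_N$, $0\le i\le N$, form a basis of $\mathcal E$. Since $P^\top$ is invertible on $\mathcal E$, so do the vectors $(P^\top)^{-\mu}\mathbf e_N$.

Next, regard a vector in $\mathcal E$ as a function of $u=|U|$. Then
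$$(P'f)(u)=(N+1-u)f(u)+cu\big(f(u)-f(u-1)\big).$$
This operation raises the degree of a polynomial by exactly one. Thus the vectors $(P')^i\mathbf 1$, $0\le i\le N$, form a basis of $\mathcal E$, and so do the vectors $(P')^{-\nu}\mathbf 1$.

By solving two linear systems of order $N+1$, we express $\mathbf e_k$ in both bases and obtain $\mathbf e_k^\top K\mathbf e_k$ from (7). Now $K(U,U')=0$ unless $U'\subseteq U$, so only diagonal entries contribute to this quantity. The diagonal of a product of triangular matrices is the product of their diagonals. Hence $\mathbf e_k^\top K\mathbf e_k=\tau_k$. ∎

### B. Proof of Theorem 1

Identify the $N$ variables of a CNF formula with the relays, and identify an assignment with its set $U$ of true variables. Let $C_j^+$ and $C_j^-$ be the sets of variables that occur positively and negatively in clause $j$. After tautologies are deleted, these sets are disjoint. Write $\chi_j^+$ and $\chi_j^-$ for their indicators. The number of true literals in clause $j$ is
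$$t_j(U)=|U\cap C_j^+|-|U\cap C_j^-|+|C_j^-|.$$

*Parts (a) and (b).* We use unit-rate networks to compute $F_k(0)$, where
$$F_k(y)=\sum_{|U|=k}\prod_{j=1}^m\big(y+t_j(U)\big).$$
The case $k=0$ is immediate. Fix $1\le k\le N$, an integer $y$ with $N+1\le y\le N+m+1$, and a prime $p>3N+m+1$.

Choose successively the least integers $c_1\ge1$ and $c_{j+1}\ge c_j+2$ such that
$$N+1+c_jk-|C_j^-|\equiv y\pmod p.\tag{8}$$
This is possible because $p\nmid k$, and it gives $c_m\le m(p+1)$.

All stages will have $\rho=1$. The profile climbs from $1$ to $c=c_m+2$ through constant values, one unit at a time, except between $c_j$ and $c_j+2$. There it passes through the following three profiles in order.

| Profile | Copies | Diagonal entry modulo $p$ |
|---|---|---|
| $c_j+\chi_j^+$ | $p-1$ | $y+t_j(U)-\lvert U\setminus C_j^-\rvert$ |
| $c_j+1+\chi_j^+-\chi_j^-$ | $p-2$ | $y+t_j(U)$ |
| $c_j+2-\chi_j^-$ | $p-1$ | $y+t_j(U)+\lvert U\setminus C_j^+\rvert$ |

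Successive profiles increase by $0$ or $1$ at each relay, so the networks of Lemma 2 have unit rates. The last column follows from (8) for $|U|=k$. Its entries lie between $1$ and $3N+m+1$, so they are nonzero modulo $p$.

Lemma 2 gives the rational number $\tau_k$. The factors from constant profiles are known and do not depend on $U$, so we divide them out over the rationals. The remaining number has a denominator prime to $p$. By Fermat's little theorem, the first and third rows contribute $1$ modulo $p$, while the second contributes
$$(y+t_j(U))^{-(p-2)}\equiv y+t_j(U).$$
We have thus found $F_k(y)$ modulo $p$.

Since $F_k$ has degree $m$, the $m+1$ values of $y$ give $F_k(0)$ modulo $p$. Moreover, $0\le F_k(0)\le2^NN^m$. The first $N+m$ primes above $3N+m+1$ therefore determine $F_k(0)$ by the Chinese remainder theorem. These primes are polynomial in $N+m$. The whole computation uses polynomially many networks, each with $N$ relays and a line of polynomial length.

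The formula is satisfiable exactly when some $F_k(0)$ is positive. By (5), each network has $M\le2^N(N+m)^{O(1)}$. This proves (b).

For (a), take an $N\times N$ zero-one matrix. Let $C_j^+$ be the support of row $j$, and let $C_j^-$ be empty. By Ryser's formula [22], the permanent equals $\sum_k(-1)^{N-k}F_k(0)$. Computing this permanent is #P-hard [17].

*Part (c).* Here the line must have linear length. Let $w_j$ be the width of clause $j$, and let $w=\sum_jw_j$. We may assume that no clause is empty and that every variable occurs, so $m,N\le w$.

Fix $0\le k\le N$ and an integer $y>2N(m+1)$. For each $j$ in turn and each $s=1,\dots,w_j$, use two copies of the stage
$$A=2j+\chi_j^+-\chi_j^-,\qquad \rho=y-s-(N-k+2jk)+|C_j^-|.$$
The profiles are nondecreasing and lie between $1$ and $c=2m+1$. The tap rates are at most $4$, and $1\le\rho\le y$. Lemma 2 gives
$$\tau_k(y)=\sum_{|U|=k}\prod_{j=1}^m\prod_{s=1}^{w_j}\frac1{\big(y+t_j(U)-s\big)^2}.$$

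Multiplying by $\prod_{i=-N}^N(y+i)^{2m}$ turns this into a polynomial of degree less than $2m(2N+1)$. The first $2m(2N+1)$ admissible values of $y$ thus determine $\tau_k$ as a rational function.

At $y=0$, a satisfied clause contributes a double pole with a positive leading coefficient. An unsatisfied clause contributes no pole. Hence
$$\lim_{y\to0}y^{2m}\tau_k(y)>0$$
exactly when some assignment with $k$ true variables satisfies the formula.

Every network used has
$$N+2m+1\le n\le2w+3N+2\le7w.$$
Its rates are at most $6mN+2N+2m\le n^2$. An algorithm as in (c) would therefore decide satisfiability in time $2^{O(w^{1-\delta})}$ times a polynomial in the input length. Since $w$ is at most the input length, this contradicts the Satisfiability Hypothesis. ∎

## VI. Conclusion

This work has given lower bounds for exact evaluation of version age. When the source is linked to every node, Yates's system is as small as any linear system that is affine in the rates. Among general algorithms, its linear dependence on $M$ has the optimal exponent unless unrestricted CNF satisfiability can be solved exponentially faster than by exhaustive search. The hard networks have at most $n^2$ paths to the monitored node, so the difficulty does not require exponentially many paths.

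Our reductions need polynomially many bits of the age, and they do not rule out fast estimates by simulation. Several questions remain. Theorem 1(c) leaves room for a $2^{o(n)}$ algorithm, which recent progress on satisfiability [6] makes worth seeking. We do not know whether the problem in Theorem 2 is #P-hard, or whether it remains NP-hard on connected graphs with total source rate exactly $1$.
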